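# A Sharp Dwell-Time Threshold for the Computability of Robot Navigation Tasks Under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with linear time-invariant dynamics, unconstrained input and norm-bounded noise must enter a sequence of target balls and dwell in each, while switching between sensor networks. He, Hashemi and Johansson asked when such tasks can be accomplished and how long they take. We show that the computability of the answers has a sharp threshold in the dwell time. The threshold is a structural index $\nu$, which is at most the state dimension $n$.

Assume rational data, stabilizability, collective detectability, positive noise bounds and one output matrix for all tasks. If every dwell time is at least $\nu$, an algorithm either proves that no controller succeeds or returns one that succeeds with radii enlarged by a prescribed $\delta>0$. This controller needs no online optimization, and no controller for the original radii has a smaller worst-case running time.

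The threshold cannot be lowered by one. For every dwell time $T$ and factor $\gamma$, we construct a Schur stable robot with $\nu=T+1$ and a single task for which no algorithm separates two classes of initial states. From the first class, an open-loop input accomplishes the task. From the second, no feedback does, even with a $\gamma$ times larger radius and $\gamma$ times smaller noise. Hence the smallest attainable radius cannot in general be computed within any constant factor, or within $n^{1/17}$, and the running time has no computable bound.

**Index Terms.** Navigation, sensor networks, event-triggered task switching, dwell time, bounded noise, undecidability.

## I. Introduction

A service robot is often asked to reach a region and remain there long enough to do its work. The time at which this happens is left free. The robot moves on when its measurements show that the task is done, and it may then activate a different distributed sensor network (DSN).

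He, Hashemi and Johansson [1] formulate this problem for a linear robot with bounded process and measurement noise. They ask which conditions guarantee that a task is accomplished, and how its running time can be evaluated offline. For one observer-based tracking controller, their Theorem 2 gives a sufficient target radius and a time bound. It leaves open how far any such condition must be from a necessary one. Reachability under bounded noise at a prescribed time is classical [2], and certificates for repeated dwell tasks have been studied recently [3].

Many exact reachability questions are undecidable [4]. Examples include linear systems whose controls lie in a finite union of affine subspaces [5], vector addition games with finite move sets [6], and Minkowski games with combined safety and reachability objectives [7]. These results concern exact decisions, and their players choose from a finite list of alternatives.

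A safety margin usually removes such obstacles. On bounded domains, noise limits what a system can compute [8], [9], and controllers can be synthesized for robustly realizable reach-and-stay specifications [10]. Noise-tolerant simulation of Turing machines is possible on unbounded domains with nonlinear maps [11]. The model of [1] has linear dynamics, a vector space of inputs, and balls as noise and target sets. One would therefore expect its questions to be solvable, at least with a margin. We show that this depends on the dwell time.

### Contributions

Let $\nu\le n$ be the index of Definition 2. Under the assumptions of Section II, we prove the following.

1. If all dwell times are at least $\nu$ and the noise bounds are positive, both questions of [1] can be answered up to any tolerance in the radii (Theorem 1). The comparison class contains all causal controllers, switching rules and choices of a DSN for each task. The main step is a causal reduction from unbounded to bounded steering inputs with no loss in performance (Lemma 1).

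2. For dwell time $\nu-1$, task accomplishment is undecidable even with arbitrarily large margins in both radius and noise (Theorem 2). This holds for a single task, a stable robot and exact state measurements. We know of no earlier result of this kind for linear time-invariant systems with convex data.

3. Consequently, below the threshold, every terminating sufficient test is conservative by an unbounded factor, and there is no general computable bound on the running time (Corollary 2).

Section II states the problem, Section III builds the controller, and Section IV gives the main results. Section V concludes. The longer proofs are in the Appendix.

**Notations.** We write $\mathbb N=\{0,1,\dots\}$. Intervals of times or indices consist of integers. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. The vector $\langle z\rangle_h$ is obtained by rounding each entry of $z$ toward zero to a multiple of $h$. All data given to an algorithm are rational.

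## II. Problem Formulation

### A. Motivating example

The robot simulated in [1] is a planar double integrator, and its targets are discs of positions. It can be in a disc for one sample at any speed. If it is there for two consecutive samples, its speed is bounded as well. Thus a short dwell allows the robot to carry an arbitrarily large hidden state through the target, and a longer dwell does not.

The index $\nu$ marks this change for a general robot. In the example $\nu=2$, which is also the dwell time used in [1].

### B. Model of the controlled robot

The dynamics are
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad t\in\mathbb N, \tag{1}$$
with $x(t)\in\mathbb R^n$ and unconstrained $u(t)\in\mathbb R^p$. The uncertainties satisfy $\|w(t)\|\le q_w$ and $\|x(0)-x_0\|\le q_x$, where $x_0$ is known.

**Assumption 1.** The pair $(A,B)$ is stabilizable.

Task $\eta\in[1,d]$ has a target $\{x:\|Dx-c_\eta\|\le R_\eta\}$ and a dwell time of $T_\eta\ge1$ samples. The matrix $D$ is arbitrary. We take it to be the same for all tasks, whereas [1] lets it vary.

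### C. Model of sensor networks

An active sensor $i$ measures $y_i(t)=C_ix(t)+v_i(t)$, where $\|v_i(t)\|\le q_v$. When network $k$ is active, we stack its measurements as
$$y(t)=\tilde C_kx(t)+v(t). \tag{2}$$
Uncertainties that respect the bounds $q_x,q_w,q_v$ are called *admissible*.

**Assumption 2.** Each task $\eta$ has a finite nonempty list $\mathcal K_\eta$ of permitted networks. Each such network $k$ is connected, and $(A,\tilde C_k)$ is detectable.

As in [1], several communication rounds are allowed between samples. We use them to relay all active measurements to the sensor that talks to the robot. The robot therefore receives $y(t)$.

### D. Problem of interest

**Definition 1.** A *controller* first selects a network in $\mathcal K_1$. At each time $t$, it uses $y(0),\dots,y(t)$ to choose $u(t)$ and to decide whether the current task $\eta$ ends. If it does, then $t_\eta=t+1$ and, for $\eta<d$, a network in $\mathcal K_{\eta+1}$ is selected. Set $t_0=0$.

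The controller *accomplishes the tasks with radii $R_\eta$* if, for all admissible uncertainties, $t_d<\infty$ and each interval $[t_{\eta-1},t_\eta-1]$ contains $T_\eta$ consecutive times with $\|Dx(t)-c_\eta\|\le R_\eta$. Its *running time* is the supremum of $t_d$. For a single task, the *critical radius* $R^*$ is the infimum of the radii with which some controller accomplishes it.

We study two subproblems.

1. Can one decide, up to a margin, whether the tasks can be accomplished?
2. Can one compute a controller and a bound on its running time?

**Definition 2.** Let $\mathcal R$ be the reachable subspace of $(A,B)$. Set $W_0=\mathcal R$ and
$$W_{j+1}=\{\xi\in\mathcal R:\ D\xi=0,\ A\xi\in W_j+\operatorname{im}B\}. \tag{3}$$
The index $\nu$ is the least $j$ with $W_j=W_{j+1}$.

Recursion (3) is the invariant subspace algorithm [12] on $\mathcal R$. The space $W_j$ consists of the states in $\mathcal R$ from which some input makes the first $j$ noise-free outputs $D\xi(0),\dots,D\xi(j-1)$ vanish. These spaces decrease and are constant from $j=\nu$ on. Hence $\nu\le n$.

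## III. Task-Switching Architecture

### A. Separation of estimation and steering

Choose rational $K$ and $G_k$ such that $A+BK$ and all $A-G_k\tilde C_k$ are Schur stable. For any controller, with $k$ the active network, define
$$
\begin{aligned}
\hat x(t+1)&=(A+BK)\hat x(t)+G_k\iota(t), &\hat x(0)&=x_0,\\
\xi(t+1)&=A\xi(t)+B\tilde u(t), &\xi(0)&=0,
\end{aligned} \tag{4}
$$
where $\iota=y-\tilde C_k(\hat x+\xi)$ and $\tilde u=u-K\hat x$. The error $e=x-\hat x-\xi$ satisfies $\|e(0)\|\le q_x$ and
$$\iota(t)=\tilde C_ke(t)+v(t),\qquad e(t+1)=Ae(t)-G_k\iota(t)+w(t). \tag{5}$$

Given past decisions, $y$ and $\iota$ determine each other causally. A controller is therefore the same thing as a causal rule that maps $\iota$ to $\tilde u$ and the switching decisions. The signals $e,\iota,\hat x$ depend on the uncertainties and on the switching, but not on $\tilde u$.

For a rational Schur matrix $M$, finding a power of norm below $1/2$ gives a computable bound on $\sum_j\|M^j\|$. The network changes fewer than $d$ times, so $e,\iota,\hat x$ have computable bounds that hold for every controller. Fix a rational $Z$ with
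$$\|D(\hat x(t)+e(t))-c_\eta\|\le Z\quad\text{for all }t,\eta. \tag{6}$$

Put $W=W_\nu$. By (3), $W\subset\ker D$ and $(A+BF)W\subset W$ for some rational $F$. After this feedback, $\xi$ induces a controllable system on $\mathcal R/W$. By Brunovský's theorem [13], state feedback and changes of state and input coordinates turn a controllable system into independent shift registers. The construction uses only rational linear algebra.

Thus the class of $\xi(t)$ in $\mathcal R/W$ has coordinates
$$\bar\xi(t)=\big(\sigma_i(t-j)\big)_{1\le i\le r,\ 1\le j\le n_i},\qquad \sigma(t)=0\ \text{ for }t<0. \tag{7}$$
The *steering input* $\sigma(t)\in\mathbb R^r$ is a linear function of $(\xi(t),\tilde u(t))$. Any desired value of it is produced by $\tilde u=F_1\xi+F_2\sigma$, for suitable rational $F_1,F_2$. Finally,
$$Dx=D(\hat x+e)+\zeta,\qquad \zeta:=D\xi=\bar D\bar\xi, \tag{8}$$
for a rational matrix $\bar D$.

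### B. Bounding the steering input

Saturating $\sigma$ can destroy a successful controller, because large entries may cancel in $\zeta$. The following lemma preserves every cancellation that matters.

**Lemma 1.** Let Assumptions 1–2 hold and $T_\eta\ge\nu$ for all $\eta$. One can compute a number $U$ with the following property. If a controller accomplishes the tasks with radii $R_\eta$, then so does a controller that has the same switching decisions and satisfies $\|\sigma(t)\|_\infty\le U$ for all $t$.

*Proof.* See Appendix B. ∎

### C. Event-triggered controller

Fix a tolerance $\delta>0$ and a rational mesh $h>0$. We define a game between the robot and nature. A *position* consists of the task $\eta$, the network $k$, grid vectors $\bar\xi,\hat x_h,e$, and a dwell counter in $[0,T_\eta]$.

Initially $\bar\xi=0$, $\hat x_h=\langle x_0\rangle_h$, and the counter is zero. The robot selects the first network, and nature selects a grid vector $e$ with $\|e\|\le q_x$. Each round has four steps.

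1. A counter equal to $T_\eta$ is left unchanged. Otherwise it increases by one if
$$\|D(\hat x_h+e)+\bar D\bar\xi-c_\eta\|\le R_\eta+\delta/2, \tag{9}$$
and is reset to zero if (9) fails.
2. Nature chooses grid vectors $\iota$ and $e^+$ for which the noises $v,w$ determined by (5) are admissible. It reveals only $\iota$.
3. The robot chooses a grid vector $\sigma$ with $\|\sigma\|_\infty\le U$. The registers shift, $e$ becomes $e^+$, and $\hat x_h$ becomes $\langle(A+BK)\hat x_h+G_k\iota\rangle_h$.
4. The robot may end the task, which selects the next network and resets the counter. It loses if it does so while the counter is below $T_\eta$.

The robot wins by ending task $d$ without losing. For small $h$ nature always has a move. All variables have computable bounds, so there are finitely many positions.

We solve this game by the subset construction [14]. The *knowledge set* consists of the positions compatible with the robot's observations and decisions. Its next value is determined by its current value, $\iota$, and the robot's decision. Ending a task is safe exactly when the counter equals $T_\eta$ throughout the knowledge set. This is the event-triggering condition.

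On knowledge sets we obtain a finite reachability game with perfect information. Backward induction determines whether the robot wins. If it does, the induction gives the least worst-case number of rounds $\Delta$ and a table of decisions that attains it.

**Algorithm 1** (event-triggered task-switching controller).

*Offline.* Compute $U$. Choose $h$ and a constant $\kappa$ as in the proof of Theorem 1, and solve the game. If the robot loses, report that the tasks cannot be accomplished.

*Online, at each time $t$.*

1. Form $\iota(t)$ and quantize it to $\iota'(t)=\langle(1-\kappa h)\iota(t)\rangle_h$.
2. Update the knowledge set with $\iota'(t)$.
3. Read $\sigma(t)$ and the switching decision from the table.
4. Apply $u=K\hat x+F_1\xi+F_2\sigma$ and update (4).

## IV. Performance Analysis

### A. Dwell times at or above the threshold

**Theorem 1.** Let Assumptions 1–2 hold, let $q_w,q_v>0$, and let $T_\eta\ge\nu$ for all $\eta$. For every rational $\delta>0$, the offline part of Algorithm 1 terminates with one of two outcomes.

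1. It correctly reports that no controller accomplishes the tasks with radii $R_\eta$.
2. It returns an integer $\Delta$ and a controller that accomplishes them with radii $R_\eta+\delta$ and running time at most $\Delta$. Every controller that accomplishes them with radii $R_\eta$ has running time at least $\Delta$.

*Proof.* Below, $O(h)$ denotes a quantity bounded by $h$ times a computable constant, uniformly in time and over all plays.

*From a controller to a strategy.* Suppose a controller accomplishes the tasks with radii $R_\eta$. By Lemma 1, we may assume $\|\sigma\|_\infty\le U$. Nature's moves in the game define admissible uncertainties. Feed nature's $\iota$ to the controller, copy its switching decisions, and play $\langle\sigma\rangle_h$.

Rounding changes $\bar\xi$ by $O(h)$, by (7). Also $\hat x_h-\hat x=O(h)$, because $A+BK$ is Schur stable. By (8), for small $h$, inequality (9) holds whenever the true state is in the current target. The robot therefore wins the game within the controller's running time. This proves outcome 1 and the last assertion of outcome 2.

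*From a strategy to a controller.* Suppose the robot wins, and run Algorithm 1 under any admissible uncertainties. Put $e'=\langle(1-\kappa h)e\rangle_h$. By (5),
$$
\begin{aligned}
\iota'(t)-\tilde C_ke'(t)&=(1-\kappa h)v(t)+r_1(t),\\
e'(t+1)-Ae'(t)+G_k\iota'(t)&=(1-\kappa h)w(t)+r_2(t).
\end{aligned}
$$
The rounding terms satisfy $\|r_1\|,\|r_2\|\le\kappa_0h$, where $\kappa_0$ is computable and independent of $\kappa$.

Take $\kappa=\kappa_0/\min\{q_w,q_v\}$ and $h<1/\kappa$. Both right-hand sides are then admissible, and $\|e'(0)\|\le q_x$. Thus $(e',\iota')$ is a legal play of nature, and the table wins it within $\Delta$ rounds.

Since $e$ and $\iota$ are bounded, $e'-e=O(h)$ and $\iota'-\iota=O(h)$. It follows that $\hat x_h-\hat x=O(h)$. The vector $\bar\xi$ is the same in the game and in the plant. For small $h$, inequality (9) in the game therefore implies $\|Dx-c_\eta\|\le R_\eta+\delta$. A mesh small enough for both directions is computable. ∎

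**Corollary 1.** For a single task satisfying the hypotheses of Theorem 1, $R^*$ is computable to any precision. The dwell-time hypothesis holds in particular when $T_1\ge n$.

*Proof.* Taking $\tilde u=0$ shows that $R^*\le Z$. Run the algorithm for $R=\delta,2\delta,\dots$. Outcome 2 eventually occurs, and the first such $R$ satisfies $|R-R^*|\le\delta$. ∎

**Remark 1.** The online controller consists of linear filters, a quantizer and a finite automaton. We make no claim of offline efficiency: the number of knowledge sets may be exponential in the number of grid points.

### B. One sample below the threshold

**Theorem 2.** There is a function $\tau:\mathbb N\to\mathbb N\cup\{\infty\}$ for which $\{m:\tau(m)<\infty\}$ is undecidable and the following holds.

For all integers $T\ge1$ and $\gamma\ge2$, one can construct rational $A,B,D,c$ and a computable injective map $m\mapsto x_0(m)\in\mathbb Q^n$. The matrix $A$ is Schur stable, $\nu=T+1$, and $n=O(T^2\gamma^{16})$. The single task with center $c$, dwell time $T$ and $x_0=x_0(m)$ has these properties.

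1. If $\tau(m)<\infty$, an open-loop controller accomplishes it with radius $1$ whenever $q_x,q_w\le\gamma$.
2. Let $x(0)=x_0(m)$. For every controller, even one that measures the state exactly, there is a disturbance with $\|w(t)\|\le1$ such that
$$\|Dx(t)-c\|>\gamma\quad\text{for all }t\in T\mathbb N\text{ with }t\le\tau(m).$$
In particular, if $\tau(m)=\infty$ and $q_w\ge1$, no controller accomplishes the task with radius $\gamma$.

*Proof.* See Appendix C. ∎

The robot consists of delay lines and one slow scalar state that only the disturbance can move. At any time when the delay-line outputs are small, the disturbance must keep the slow state out of a certain interval. If such times recur often enough, the slow state is trapped on one side of this interval.

To produce these times, the controller must execute a program, and the spacing between two such times selects the instruction. If the program halts, the controller can sweep the interval across the trapped state. If it abandons the program, it must pause, and the disturbance escapes during the pause.

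**Corollary 2.** Fix $T\ge1$. Consider single tasks with dwell time $T=\nu-1$, Schur stable $A$, and $q_x=q_w=q_v=1$. The following hold however the sensors are chosen.

1. For no constant $C$ does an algorithm always return a rational $\hat R$ with $R^*\le\hat R\le Cn^{1/17}R^*$.
2. Take the robot of Theorem 2 and radius $\gamma$. Consider any terminating test that accepts only initial states from which the task can be accomplished. It rejects infinitely many initial states from which the task can be accomplished with radius $1$ and $q_x=q_w=\gamma$.
3. For the same robot and every computable $\Phi:\mathbb Q^n\to\mathbb N$, there is an $x_0$ from which the task can be accomplished with radius $1$, although every controller for radius $\gamma$ has running time greater than $\Phi(x_0)$.

*Proof.* By Theorem 2, $R^*\le1$ if $\tau(m)<\infty$, and $R^*\ge\gamma$ otherwise. For large $\gamma$ we have $Cn^{1/17}<\gamma$. Testing whether $\hat R<\gamma$ would then decide whether $\tau(m)<\infty$. This proves 1.

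The test in 2 rejects every $x_0(m)$ with $\tau(m)=\infty$. If it rejected only finitely many other $x_0(m)$, a finite correction would decide the same question.

Every $T$ consecutive times include a multiple of $T$, so the running time for radius $\gamma$ exceeds $\tau(m)$. If 3 failed, then $\tau(m)<\infty$ would imply $\tau(m)<\Phi(x_0(m))$. This inequality can be checked, because $\tau$ is the halting time of the computable iteration in Lemma 3. ∎

**Remark 2.** With a prescribed deadline, task accomplishment is a first-order sentence over the reals, with alternating quantifiers for measurements and decisions. It is then decidable by Tarski's theorem [15]. The obstruction in Theorem 2 comes from the free switching time. The construction also uses the absence of input constraints in (1).

**Remark 3.** The copy register in Appendix C serves only to make $\nu=T+1$. Without it, properties 1 and 2 hold with $n=O(T\gamma^{16})$. Hence the simpler condition $T\ge n$ is also tight up to a constant factor.

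## V. Conclusions

For linear robots under bounded noise, a dwell time of $\nu$ samples suffices to answer the accomplishment and running-time questions of [1] up to any tolerance in the radii. With one sample fewer, neither question can be answered in general, whatever constant safety factor is allowed.

The negative result concerns the class of all robots, and particular robots may remain tractable below the threshold. We leave open whether $R^*$ can always be approximated within some factor depending only on $n$, and whether Theorem 1 extends to task-dependent output matrices.

## Appendix

### A. Useful lemmas

The first lemma is a causal variant of Fourier–Motzkin elimination.

**Lemma 2.** Let $\mathcal F$ be a finite family of rational linear forms on $\mathbb R^N$, and let $Y>0$ be rational. There are a computable number $U_0$ and a map $z\mapsto z'$ on $\mathbb R^N$ such that:

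- $\|z'\|_\infty\le U_0$;
- $z'_i$ depends only on $z_1,\dots,z_i$;
- $f(z')=f(z)$ whenever $f\in\mathcal F$ and $|f(z)|\le Y$.

*Proof.* We use induction on $N$, the case $N=0$ being trivial. After rescaling and enlarging $Y$, the forms that involve $z_N$ are
$$f_i(z)=z_N+g_i(z_1,\dots,z_{N-1}).$$
Apply the induction hypothesis, with threshold $2Y$, to the remaining forms and all differences $g_j-g_i$. This defines $z'_1,\dots,z'_{N-1}$.

If no $i$ has $|f_i(z)|\le Y$, set $z'_N=0$. Otherwise take the first such $i$ and set $z'_N=f_i(z)-g_i(z')$. This number has a computable bound, and $f_i(z')=f_i(z)$.

If also $|f_j(z)|\le Y$, then $|(g_j-g_i)(z)|\le2Y$. This difference is therefore preserved, and so is $f_j=f_i+(g_j-g_i)$. ∎

The next lemma is due in essence to Conway [16]. We derive the form we need from Minsky's theorem [17]: for a certain fixed two-counter machine, halting from a given configuration is undecidable.

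**Lemma 3.** There are an integer $Q\ge1$, integers $a_r\ge1$ and $b_r\ge0$ for $r\in[0,Q-1]$, and a set $H\subset[0,Q-1]$ with the following property. Define
$$g(Qk+r)=a_rk+b_r,\qquad \tau(m)=\inf\{i\ge0:\ g^i(m)\bmod Q\in H\}.$$
Then $\{m\in\mathbb N:\tau(m)<\infty\}$ is undecidable.

*Proof.* Let Minsky's machine have instructions $q\in[0,Q_0-1]$. Encode instruction $q$ and counter values $i,j$ as $m=Q_0v+q$, where $v=2^i3^j$. Put $Q=6Q_0$.

If $m=Qk+r$, then $q=r\bmod Q_0$ and $v=6k+v_0$, where $v_0=\lfloor r/Q_0\rfloor$. Hence $r$ determines the instruction and both zero tests. One step multiplies $v$ by some $f\in\{1,2,3,\frac12,\frac13\}$ and moves to an instruction $q'$, both determined by $r$. A division occurs only when $v_0$ is divisible accordingly.

Take $a_r=6Q_0f$ and $b_r=Q_0fv_0+q'$. Let $H$ consist of the residues whose instruction is a halt, and use $f=1$, $q'=q$ for these. ∎

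**A program that tolerates errors.** The program has two real variables $\alpha,\beta$. Its *main locations* are $r\in[0,Q-1]$ and a final location $\top$. Its instructions are as follows.

| Instruction | Available for | Test | New $(\alpha,\beta)$ |
|---|---|---|---|
| loop $r\to r$ | all $r$ | none | $(4^{-Q}\alpha,\ 4^{a_r}\beta)$ |
| jump $r\to r'$ | $r\notin H$, all $r'\in[0,Q-1]$ | $\alpha=4^r$ | $(\beta,\ 4^{b_{r'}})$ |
| halt $r\to\top$ | $r\in H$ | $\alpha=4^r$ | $(\alpha,\beta)$ |

Fix an integer $L\ge2$. Replace each instruction by a chain of $L$ edges through $L-1$ new locations. The first edge performs the test and the update, and the other edges leave the variables unchanged. Number all locations $0,\dots,V-1$. Then $V=O(L)$.

A *run from $m$* is a path with values $(\alpha,\beta)$ attached to each visit. It starts at $r=m\bmod Q$ with values $(4^m,4^{b_r})$. It is *exact* if every test and update holds. It is *approximate* if every test and every updated component has error at most $1/(10L)$.

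**Lemma 4.**

1. There is an exact run from $m$ that ends at $\top$ if $\tau(m)<\infty$ and is infinite otherwise. Its finite prefixes are computable from $m$.
2. If a finite approximate run from $m$ uses an edge of a halting chain, then $\tau(m)<\infty$ and the run has more than $\tau(m)$ edges.

*Proof.* Write $m_i=g^i(m)$. For 1, start at $r=m_i\bmod Q$ with $(4^{m_i},4^{b_r})$ and loop $\lfloor m_i/Q\rfloor$ times. The values become $(4^r,4^{m_{i+1}})$. Halt if $r\in H$, and otherwise jump to $m_{i+1}\bmod Q$.

For 2, the errors along one chain add up to at most $\epsilon=1/10$ in each variable. We claim that immediately after $i$ jumps, at the current location $r$,
$$|4^{-m_i}\alpha-1|\le3\epsilon,\qquad |4^{-b_r}\beta-1|\le\epsilon. \tag{10}$$
This holds for $i=0$. Assume (10). After $k$ loops, summing geometric series gives
$$|\alpha-4^{m_i-Qk}|\le3\epsilon\,4^{m_i-Qk}+\tfrac43\epsilon,\qquad |4^{-a_rk-b_r}\beta-1|\le\tfrac43\epsilon.$$
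If a test is now passed, then
$$|4^{m_i-Qk}-4^r|\le3\epsilon\,4^{m_i-Qk}+\tfrac73\epsilon\le\tfrac8{15}\max\{4^{m_i-Qk},4^r\}.$$
Distinct integer powers of $4$ differ by at least $3/4$ of the larger one. Therefore $m_i=Qk+r$, and $a_rk+b_r=m_{i+1}$.

If the test belongs to a jump, the new $\alpha$ has relative error at most $\frac43\epsilon+\epsilon$, and the new $\beta$ has relative error at most $\epsilon$. This proves (10) for $i+1$. If the test belongs to a halt, then $m_i\bmod Q\in H$. Thus $\tau(m)\le i$, and the run has more than $i$ edges. ∎

**Encoding paths by durations.** We use a quadratic labeling with distinct differences, in the manner of Erdős and Turán [18]. Put
$$\chi(\ell)=2V\ell^2+\ell,\qquad P=4V^3T,\qquad J=LP. \tag{11}$$
Give each edge $\ell\to\ell'$ the duration $T\big(6V^3+\chi(\ell')-\chi(\ell)\big)$. Since $0\le\chi<2V^3$, this is a multiple of $T$ strictly between $P$ and $2P$. The duration of a path is the sum over its edges.

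**Lemma 5.** A nonempty path of duration at most $J$ is determined by its duration. It contains at most one first edge of a chain.

*Proof.* Such a path has $k<L$ edges. Successive visits to main locations are $L$ edges apart, so it makes at most one such visit. This proves the second assertion. Every cycle has at least $L$ edges, so the endpoints $\ell,\ell'$ are distinct.

The endpoints determine the path. If both are interior to one chain and $\ell$ precedes $\ell'$, the path is the segment between them. Otherwise it runs from $\ell$ to the next main location and then along the chain of $\ell'$, where either part may be empty.

The duration telescopes to $T\big(6V^3k+\chi(\ell')-\chi(\ell)\big)$. It therefore determines $k$ and
$$\chi(\ell')-\chi(\ell)=2V(\ell'^2-\ell^2)+(\ell'-\ell).$$
Since $0<|\ell'-\ell|<V$, this number determines $\ell'-\ell$, then $\ell'+\ell$, and hence both endpoints. ∎

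### B. Proof of Lemma 1

Let $T=\min_\eta T_\eta$ and $Y=Z+\max_\eta R_\eta$. Call an interval of $T$ times *quiet* if $\|\zeta\|\le Y$ throughout it. By (6) and (8), each successful dwell interval is a union of quiet intervals.

It suffices to find a causal map from $\sigma$ to a bounded signal $\sigma'$ whose output $\zeta'$ equals $\zeta$ on every quiet interval. Indeed, the new controller can run the original rule on $\iota$, keep its switching decisions, and apply $\sigma'$. This leaves $e,\iota,\hat x$ unchanged.

If $T$ consecutive values of $\zeta$ vanish, the state at the first of them lies in $W_T=W$. So the linear map that extracts $\bar\xi(t)$ from $(\bar\xi(t),\sigma(t),\dots,\sigma(t+T-2))$ factors through the map to these $T$ outputs. Hence there is a computable rational $\Gamma>0$ with
$$\|\bar\xi(t)\|\le\Gamma\max_{0\le j<T}\|\zeta(t+j)\|. \tag{12}$$

Call a time $a$ an *anchor* if $\|\bar\xi(a)\|\le\Gamma Y$ on the original trajectory. This depends only on inputs before $a$. Time $0$ is an anchor. By (12), so is the first time of every quiet interval.

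Let $\bar A$ be the shift matrix of (7), so that $\|\bar A\|\le1$. Choose a rational $Y'\ge Y(1+\Gamma+\Gamma\|\bar D\|)$. Apply Lemma 2, with threshold $Y'$, to a block $\sigma(a),\dots,\sigma(a+T-1)$ ordered by time. Take as forms all coordinates of the block and all components of the forced responses
$$\zeta(a+j)-\bar D\bar A^j\bar\xi(a),\qquad 0\le j<T. \tag{13}$$
This family of forms does not depend on $a$.

To define $\sigma'(t)$, let $a$ be the last anchor not after $t$.

- If $t-a<T$, use the entries for time $t$ that Lemma 2 produces from the block starting at $a$.
- Otherwise, clip each entry of $\sigma(t)$ to modulus at most $Y'$.

This rule is causal and is bounded by $U=\max\{U_0,Y'\}$. In both cases it preserves every entry of modulus at most $Y'$. By (7), it follows that $\bar\xi'(a)=\bar\xi(a)$ at every anchor $a$.

Now let $t$ lie in a quiet interval, and let $a$ be the last anchor not after $t$. Then $t-a<T$, and $\sigma'(a),\dots,\sigma'(t-1)$ all come from the block starting at $a$. The forced response (13) at time $t$ depends only on the inputs at these times. Its norm is at most $Y+\|\bar D\|\Gamma Y\le Y'$, so it is preserved. Since $\bar\xi'(a)=\bar\xi(a)$, we obtain $\zeta'(t)=\zeta(t)$. ∎

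### C. Proof of Theorem 2

Take $\tau$ from Lemma 3 and the program with $L=27\gamma^2$. Define $P,J$ by (11). Set $\vartheta(\ell)=-i\gamma P$ if location $\ell$ is reached by the $i$-th edge of a halting chain, and $\vartheta(\ell)=0$ otherwise. Then $\vartheta\le0$ and $\vartheta(\top)=-\gamma J$. Along an edge, $\vartheta$ changes by at most $\gamma P$.

**1) Link equations.** A *record* is a vector $\omega=(\lambda,\theta,\alpha,\beta)\in\mathbb R^4$. For each $j\in\mathcal J=\{T,2T,\dots,J\}$, we define equations between two records $\omega,\omega'$.

If $j$ is not the duration of a path, the only equation is $0=1$. Otherwise, let $\pi_j$ be the unique such path, given by Lemma 5. Let it run from $\ell$ to $\ell'$ with affine update $E_j$. The equations are
$$\lambda=\ell,\quad \theta=\vartheta(\ell),\quad \lambda'=\ell',\quad \theta'=\vartheta(\ell'),\quad (\alpha',\beta')=E_j(\alpha,\beta), \tag{14}$$
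together with $\alpha=4^r$ if $\pi_j$ contains the test at location $r$. The edges before this test do not change $\alpha$, by Lemma 5.

In either case, write the equations without rescaling as $\phi_j(\omega)=\psi_j(\omega')$. Here $\phi_j,\psi_j$ are rational affine maps with at most seven components. Suppose that
$$\|\phi_j(\omega)-\psi_j(\omega')\|_\infty\le\frac1{10L}. \tag{15}$$
Then $\pi_j$ exists. It leads from $(\alpha,\beta)$ to $(\alpha',\beta')$ within the tolerances of an approximate run: perform the updates exactly and put the final error on the last edge.

**2) The robot.** Consider a signal $\varsigma(t)=\big(\omega(t),(\mu_j(t))_{j\in\mathcal J}\big)$, where $\mu_j$ has the dimension of $\phi_j$. Put
$$
\begin{aligned}
X(t)&=\big(\varsigma(t-J),\dots,\varsigma(t+J)\big),\\
\Psi(t)&=\big(\mu_j(t)-\phi_j(\omega(t)),\ \ \mu_j(t-j)-\psi_j(\omega(t))\big)_{j\in\mathcal J}.
\end{aligned}
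$$
Thus $\Psi(t)$ is an affine function of $\varsigma(t-J),\dots,\varsigma(t)$. Let $\rho(t)$ be a further signal with the dimension of $X(t)$. Its delay line is the copy register.

For an integer $\Lambda$ chosen below, the noise-free state and input are
$$
\begin{aligned}
x(t)&=\big(s(t),\ \Lambda X(t),\ \Lambda\rho(t),\dots,\Lambda\rho(t-T)\big),\\
u(t)&=\Lambda\big(\varsigma(t+J+1),\ \rho(t+1)\big).
\end{aligned}
$$
The scalar $s$ obeys $s(t+1)=(1-1/J)s(t)$, and all other coordinates are delay lines. This defines $A$ and $B$, with $A$ Schur stable. The noise in (1) acts on every coordinate. Define $D$ and $c$ by
$$Dx(t)-c=\Big(\frac{s(t)-\theta(t)}{8\gamma P},\ \ 20L\gamma\,\Psi(t),\ \ \rho(t)-X(t),\ \ \rho(t-T)\Big). \tag{16}$$

If $q_x,q_w\le\gamma$, the uncertainties change the delay-line state by at most $(2J+2)\gamma$ in norm. The corresponding columns of $D$ are $1/\Lambda$ times a fixed matrix. Choose $\Lambda$ so large that this change affects (16) by at most $1/2$.

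We have $V=O(\gamma^2)$ and $|\mathcal J|=4V^3L=O(\gamma^8)$. Therefore $\dim X=O(T\gamma^{16})$ and
$$n=1+(T+2)\dim X=O(T^2\gamma^{16}).$$

**3) The nominal signal and initial state.** Take the exact run of Lemma 4, with locations $\ell_i$ and records $\omega_i=(\ell_i,\vartheta(\ell_i),\alpha_i,\beta_i)$. Let $\bar t_i$ be the duration of its first $i$ edges, and put $I_i=[\bar t_i,\bar t_i+T-1]$. For $t\in I_i$ and $j\in\mathcal J$, set
$$\omega(t)=\omega_i,\qquad \mu_j(t)=\phi_j(\omega_i),\qquad \mu_j(t-j)=\psi_j(\omega_i).$$
Set all unassigned values to zero.

A value $\mu_j(t)$ is assigned twice only if $t\in I_i$ and $t+j\in I_{i'}$. All durations are multiples of $T$, so in that case $\bar t_{i'}-\bar t_i=j$. The run between these visits follows $\pi_j$, and the two assignments agree.

Set $\rho(t)=X(t)$ on the intervals $I_i$, and $\rho(t)=0$ elsewhere. Since $P\ge4T$, we have $\rho(t-T)=0$ for $t\in I_i$. Thus the last three blocks of (16) vanish on every $I_i$.

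Let $x_0(m)$ be the resulting state at time $0$, with $s(0)=-J/3$. It depends only on the run up to time $2J$, so it is computable. It contains the entry $\Lambda\alpha(0)=\Lambda4^m$, so the map $m\mapsto x_0(m)$ is injective.

**4) The index.** The reachable subspace is $\{s=0\}$. Suppose that the linear part of (16) vanishes at times $0,\dots,T$ along a trajectory in this subspace. The last block gives $\rho(-T)=\dots=\rho(0)=0$. The third block at time $0$ then gives $X(0)=0$. Hence $W_{T+1}=\{0\}$.

The difference of the nominal noise-free trajectories for two distinct values of $m$ has $s=0$, a nonzero initial state, and zero output on $[0,T-1]$. Hence $W_T\ne\{0\}$, and $\nu=T+1$.

**5) Proof of property 1.** Let $\tau(m)<\infty$. Apply the nominal input, and end the task after the last interval $I_i$.

Under any uncertainties with $q_x,q_w\le\gamma$, we have $-\gamma J\le s(0)\le0$. By induction,
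$$|s(t)|\le\gamma J,\qquad |s(t+1)-s(t)|\le2\gamma.$$
The sequence $s(\bar t_i)-\vartheta(\ell_i)$ starts at a nonpositive value. It ends at a nonnegative value, because the run ends at $\top$. Its increments have modulus at most $2\gamma\cdot2P+\gamma P=5\gamma P$. Some term therefore has modulus at most $\frac52\gamma P$. Throughout the corresponding $I_i$,
$$|s(t)-\vartheta(\ell_i)|\le\tfrac52\gamma P+2\gamma T\le4\gamma P.$$

With nominal delay-line contents, (16) thus has norm at most $1/2$ on $I_i$. The uncertainties in the delay lines add at most $1/2$. The task is accomplished with radius $1$.

**6) Proof of property 2.** Fix any controller, take $x(0)=x_0(m)$, and let the disturbance act only on $s$. The initial state and the inputs then define $\varsigma(t)$ for all $t\ge-J$.

Call $t\in T\mathbb N$ a *threat* if $\|\Psi(t)\|_\infty\le1/(20L)$. At every other multiple of $T$, the second block of (16) already has norm greater than $\gamma$. Time $0$ is a threat. Partition the threats into *clusters*, starting a new cluster whenever the gap from the preceding threat exceeds $J$.

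If $t$ and $t+j$ are consecutive threats in a cluster, then $\mu_j(t)$ is within $1/(20L)$ of both $\phi_j(\omega(t))$ and $\psi_j(\omega(t+j))$. Thus (15) holds. This has two consequences.

(i) In a cluster with at least two elements, every threat has $\theta(t)\le1$. This follows from (14) and $\vartheta\le0$.

(ii) In the first cluster, every threat $t\le\tau(m)$ has $|\theta(t)|\le1$. To see this, consider the paths joining consecutive threats. They concatenate, because $\lambda(t)$ is within $1/(10L)$ of at most one integer. Since $\omega(0)=\omega_0$, they form an approximate run from $m$ with at most $t$ edges. By Lemma 4, this run uses no halting edge, so $\vartheta=0$ at its endpoint.

We now define the disturbance. Its component along $s$ is
$$w_s(t)=s(t+1)-s(t)+s(t)/J.$$
With $|w_s|\le1$, it can therefore produce any motion with $|s|\le J/3$ and speed at most $2/3$. In particular, it can hold $s$ at either of $\pm J/3$, or move from one to the other in $J$ steps.

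Initially it holds $s=-J/3$. At time $t$, the history of $X$ determines whether $t+J$ starts a new cluster, and it determines $\theta(t+J)$. If a new cluster starts there, all earlier threats occurred before $t$. The disturbance then uses the next $J$ steps to reach
$$s(t+J)=\begin{cases}+J/3,&\theta(t+J)\le1,\\ -J/3,&\theta(t+J)>1.\end{cases}$$
It holds this value until the move for the next cluster begins, which is after the last threat of the present cluster. This rule is causal, so together with the controller it defines a sequence with $\|w(t)\|\le1$.

In the first case, (i) gives $\theta\le1$ throughout the cluster. In the second, (i) shows that the cluster has only one element. Together with (ii), this shows that every threat $t\le\tau(m)$ satisfies
$$|s(t)-\theta(t)|\ge J/3-1=9\gamma^2P-1>8\gamma^2P.$$
The first component of (16) therefore exceeds $\gamma$ in modulus at all these times. ∎
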